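# Attainable efficiency gains from covariate selection in the non-parametric estimation of average treatment effects

Claude

*Autonomous unpublished manuscript*

Running headline: Attainable gains from covariate selection

## Abstract

Covariate selection in observational studies is often justified by efficiency bounds. These decrease when some covariates are known to be unrelated to the outcome, or to the treatment, given the others. We ask whether any estimator can collect such gains. We consider two overlapping sets of covariates, such as the two minimal sets of de Luna, Richardson and Waernbaum, or any number of disjoint sets forming a Markov chain between treatment and outcome. Under Hölder smoothness, and apart from boundary cases, we determine the exact local asymptotic minimax risk for the average treatment effect and for the effect on the treated. Each conditional independence statement of the chain has a length, computed from the smoothness exponents and the sizes of the sets. Statements longer than 1/2 deliver their whole gain, and statements shorter than 1/2 deliver none. The risk is therefore the efficiency bound of a graph that may have more edges than the true one. In particular, $\sqrt n$-consistent estimation can be possible while the semi-parametric bound is unattainable, and the best set to weight by depends on smoothness. When the gain from discarding instruments is unattainable, discarding them makes the risk infinite.

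Key words: Efficiency bound, exclusion restriction, graphical models, local minimax risk, minimal sets of covariates.

## 1 Introduction

We consider an observational study in which a binary treatment is unconfounded given a collection of covariates. De Luna, Richardson, and Waernbaum (2008), LRW below, reduce such a collection in two ways. One keeps the predictors $\mathbf X_T$ of the treatment and then, among them, the predictors $\mathbf Q$ of the potential outcomes. The other keeps the predictors $\mathbf X_Y$ of the potential outcomes and then, among them, the predictors $\mathbf Z$ of the treatment. Their Propositions 7 and 8, which build on Hahn (2004), say that knowledge of $\mathbf Q\subset\mathbf X_T$ or of $\mathbf Z\subset\mathbf X_Y$ lowers semi-parametric efficiency bounds. Later work found optimal adjustment sets in causal graphs (Rotnitzky and Smucler, 2020, Henckel, Perković, and Maathuis, 2022) and characterized the variables that can be left unmeasured without changing the bound (Guo, Perković, and Rotnitzky, 2023). Okubo (2026) studies adjustment for effects on the treated, and Guo, Lundborg, and Zhao (2022) give a review.

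An efficiency bound need not be attainable (Ritov and Bickel, 1990, Robins and Ritov, 1997). Without exclusion restrictions the matter is well understood. If the Hölder exponents of the propensity score and the outcome regression add up to more than half the number of covariates, the bound is attained (Liu, Mukherjee, Newey, and Robins, 2017). If they add up to less, $\sqrt n$-consistency is impossible (Robins, Tchetgen Tchetgen, Li, and van der Vaart, 2009). These results do not settle what an exclusion restriction is worth. Removing a covariate averages the propensity score against the covariate distribution, which may be rough, and an estimator could also exploit the restriction without removing anything.

In this paper we compute the best attainable risk, including its constant. Some conditional independence statements turn out to be useless even when they are known to be true. Dependence can pass through the conditioning variables on a scale finer than the sample resolves, and the data then look as if the statement were false. We determine for which statements this happens, and we construct estimators that exploit all the others at once. This gives sharp conditions under which the gains in Propositions 7 and 8 of LRW are real. The closest precedent that we know is Robins and Ritov (1997), where the failure of the bound comes from the absence of uniform smoothness. Here every nuisance function can be estimated at a polynomial rate.

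Section 2 gives the assumptions. Section 3 states the results, Section 4 describes the estimators, and Section 5 discusses limitations. The longer proofs are in two appendices.

## 2 Assumptions and covariate sets

### 2.1 Chains of covariate sets

We observe $n$ independent copies of $O=(\mathbf X,T,Y)$, where $T$ is binary, $Y=TY_1+(1-T)Y_0$, and $Y_0,Y_1\in[0,1]$. The estimands are
$$\beta=E(Y_1-Y_0),\qquad \gamma=E(Y_1-Y_0\mid T=1).$$
Let $S_1,\dots,S_k$, $k\ge2$, be known non-empty sets of covariates with union $\mathbf X$. We assume:

(C.1) For $t=0,1$, the sequence $T,S_1,\dots,S_k,Y_t$ is a Markov chain.

(C.2) Either $k=2$ and $S_1\ne S_2$, or the sets are pairwise disjoint.

Write $W=S_1\cap S_2$, $U_i=S_i\setminus W$, $d_i=|S_i|$ and $d_W=|W|$. Put $S_0=T$ and $S_{k+1}=Y_t$. By a *pair* we mean integers $(a,b)$ with $a\ge 0$ and $a+2\le b\le k+1$. Each pair carries the statement
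$$(S_0,\dots,S_a)\perp\!\!\!\perp(S_b,\dots,S_{k+1})\mid(S_{a+1},\dots,S_{b-1}).\tag{1}$$
The pair $(0,k+1)$ is unconfoundedness. The other pairs are exclusion restrictions.

To connect this with LRW, write $\mathbf Y=(Y_0,Y_1)$. The sets $\mathbf X_T$ and $\mathbf X_Y$ are the smallest subsets of the initial covariates given which $T$ and $\mathbf Y$, respectively, are independent of the rest. The set $\mathbf Q$ is defined likewise for $\mathbf Y$ within $\mathbf X_T$, and $\mathbf Z$ for $T$ within $\mathbf X_Y$. Assumption (A.7) of LRW is faithfulness to a directed acyclic graph, possibly with latent variables, in which any covariate that cannot be separated from $T$ (from $\mathbf Y$) is an ancestor of it.

**Proposition 1** *Under the joint unconfoundedness and positivity assumptions of LRW, (C.1) holds for $(S_1,S_2)$ equal to $(\mathbf X_T,\mathbf X_Y)$, $(\mathbf X_T,\mathbf Q)$ or $(\mathbf Z,\mathbf X_Y)$. Under their (A.7), it also holds for $(\mathbf Q,\mathbf Z)$.*

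Proof. We need $T\perp\!\!\!\perp S_2\mid S_1$ and $\mathbf Y\perp\!\!\!\perp(T,S_1)\mid S_2$. In the first three cases the former holds by definition, and the latter follows from unconfoundedness by contraction.

For the last case, use the ancestral graph obtained by marginalizing the latent variables. The members of $\mathbf X_T$ are parents of $T$ (LRW, Lemma 17), and symmetrically those of $\mathbf X_Y$ are parents of $\mathbf Y$. A path m-connecting $T$ to a member of $\mathbf Z\setminus\mathbf Q$ given $\mathbf Q$ either passes through $\mathbf Y$ or extends to it. Both contradict $\mathbf Y\perp\!\!\!\perp T\mid\mathbf Q$. In the same way $\mathbf Z$ separates $\mathbf Y$ from $\mathbf Q\setminus\mathbf Z$. It also separates $\mathbf Y$ from $T$, and hence from the two together. ■

### 2.2 Smoothness and local risk

Let $e=\Pr(T=1\mid S_1)$, $\mu_t=E(Y_t\mid S_k)$, $\sigma_t^2=\operatorname{var}(Y_t\mid S_k)$, $\tau=\mu_1-\mu_0$ and $p=E(T)$. The covariates take values in a unit cube, with density $f=f_1\cdots f_{k-1}$. Here $f_1$ is the density of $S_1\cup S_2$, and $f_i$, $i\ge2$, is the conditional density of $S_{i+1}$ given $S_i$. We call $e$ link $0$, $f_i$ link $i$, and $(\mu_0,\mu_1)$ link $k$. Fix $M$ and positive exponents $r_0,\dots,r_k$.

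(C.3) Link $i$ has Hölder norm of order $r_i$ less than $M$. Moreover, $f_i>1/M$ and $1/M<e<1-1/M$.

The Hölder norm of order $r$ bounds the derivatives up to order $\lceil r\rceil-1$ and the Hölder constants, with exponent $r-\lceil r\rceil+1$, of the highest ones. Let $\mathcal P$ be the set of laws satisfying (C.1–C.3). Let $\mathcal P_\delta(P)$ contain those $P'\in\mathcal P$ whose links are within $\delta$ of those of $P$ in Hölder norm, and for which $|dP'/dP-1|\le\delta$ for one observation.

**Definition 2** *The local risk for $\beta$ at $P$ is*
$$\lim_{\delta\to0}\ \lim_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{P'\in\mathcal P_\delta(P)}nE_{P'}\{\hat\beta-\beta(P')\}^2,$$
*and similarly for $\gamma$. A stated value is meant to hold with both the lower and the upper limit in $n$.*

## 3 Efficiency gains

### 3.1 Preliminary results

Put $\pi_i=E(T\mid S_i)$ and $\tau_i=E(\tau\mid S_i)$, so that $\pi_0=T$, $\pi_1=e$ and $\tau_k=\tau$. For a pair with $b\le k$, define
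$$G_{ab}=(\pi_a-\pi_{a+1})(\tau_b-\tau_{b-1}).$$

**Proposition 3** *Under (C.1), the following decomposition has orthogonal terms with mean zero:*
$$T(\tau-\gamma)=T(\tau_1-\gamma)+\sum_{b=2}^k\pi_{b-1}(\tau_b-\tau_{b-1})+\sum_{(a,b):\,b\le k}G_{ab}.\tag{2}$$

Proof. Write $\tau=\tau_1+\sum_b(\tau_b-\tau_{b-1})$, and in the $b$th term substitute $T=\pi_{b-1}+\sum_{a\le b-2}(\pi_a-\pi_{a+1})$. Orthogonality holds because $\tau_b-\tau_{b-1}$ has mean zero given $S_0,\dots,S_{b-1}$, while $\pi_a-\pi_{a+1}$ has mean zero given $S_{a+1},\dots,S_k$. ■

For an index $1\le j\le k$ and a collection $\mathcal L$ of pairs with $b\le k$, let
$$\varphi_\beta=\tau-\beta+\frac{T(Y-\mu_1)}{\pi_j}-\frac{(1-T)(Y-\mu_0)}{1-\pi_j},$$
$$p\varphi_\gamma=T(\tau-\gamma)-\sum_{\mathcal L}G_{ab}+T(Y-\mu_1)-\frac{(1-T)\pi_j(Y-\mu_0)}{1-\pi_j}.$$
By (C.1) and Proposition 3, their variances are
$$V_\beta(j)=\operatorname{var}(\tau)+E\Big(\frac{\sigma_1^2}{\pi_j}+\frac{\sigma_0^2}{1-\pi_j}\Big),$$
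$$V_\gamma(j,\mathcal L)=\frac1{p^2}\Big[E\Big\{e(\tau-\gamma)^2+e\sigma_1^2+\frac{\pi_j^2\sigma_0^2}{1-\pi_j}\Big\}-\sum_{\mathcal L}E(G_{ab}^2)\Big].$$
Both are non-increasing in $j$, by Jensen's inequality. With $j=1$ and $\mathcal L$ empty they are the unrestricted bounds of Hahn (1998). With $j=k$ and all pairs in $\mathcal L$ they are the semi-parametric bounds under (C.1).

### 3.2 The attainable bounds

**Definition 4** *The length of the pair $(a,b)$ is*
$$\lambda(a,b)=\frac{r_a}{d_{a+1}}+\sum_{i=a+1}^{b-2}\frac{r_i}{\min(d_i,d_{i+1})}+\frac{r_{b-1}}{d_{b-1}}.\tag{3}$$
*When $W$ is non-empty, $\lambda(0,3)$ is instead the smaller of (3) and $(r_0+r_2)/d_W$. A pair is long if $\lambda>1/2$ and short if $\lambda<1/2$.*

**Theorem 5** *Assume that no pair has length exactly $1/2$. Let $P\in\mathcal P$ have $\sigma_0^2$ and $\sigma_1^2$ bounded away from zero.*

*i) Suppose that $(0,k+1)$ is long. Let $j^*$ be the largest $j$ for which $(j-1,k+1)$ is long, and let $\mathcal L^*$ contain the long pairs with $b\le k$. Then the local risks at $P$ for $\beta$ and $\gamma$ are*
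$$V_\beta(j^*)\qquad\text{and}\qquad V_\gamma(j^*,\mathcal L^*).$$
*They are attained by estimators that do not depend on $P$.*

*ii) If $(0,k+1)$ is short, both local risks are infinite.*

Appendix A proves the upper bounds and Appendix B the lower bounds.

Part i) has a graphical reading. Add to the chain an edge for every short pair. Widening a long pair leaves it long, so the new graph is decomposable, and it asserts (1) for the long pairs only. The attainable risks are the efficiency bounds of this larger model. Indeed, adjustment for $S_{j^*},\dots,S_k$ remains valid in it, and $G_{ab}$ is orthogonal to its scores when $(a,b)$ is long. Thus $\varphi_\beta$ and $\varphi_\gamma$ are gradients, and by (2) they are also sums of scores. The proofs do not use this interpretation.

**Example 6** *Take $(S_1,S_2)=(\mathbf X_T,\mathbf Q)$ and suppose that $(0,3)$ is long. The gain in Proposition 7 of LRW is attained if $r_1+r_2>|\mathbf Q|/2$, and none of it is attained if $r_1+r_2<|\mathbf Q|/2$. Further smoothness of the propensity score does not help. For $(S_1,S_2)=(\mathbf Z,\mathbf X_Y)$, again with $(0,3)$ long, the gain for $\gamma$ in their Proposition 8 is attained if $r_0+r_1>|\mathbf Z|/2$, and none of it is attained if $r_0+r_1<|\mathbf Z|/2$.*

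Both conditions involve the smoothness $r_1$ of the covariate density, which plays no part in the unrestricted threshold. The gap can be large. In the first case, let $\tau$ and $\sigma_0^2=\sigma_1^2$ be constant and let $\pi_2=1/2$. When $(1,3)$ is short, the attainable risk for $\beta$ is $E[1/\{4e(1-e)\}]$ times the semi-parametric bound.

**Example 7** *Take $(S_1,S_2)=(\mathbf Q,\mathbf Z)$ with $|\mathbf Q|=|\mathbf Z|=3$ and $|\mathbf Q\cap\mathbf Z|=2$, the sizes in the first simulation design of LRW. Let all exponents equal $r$. Then $\lambda(0,3)=r$ and $\lambda(0,2)=\lambda(1,3)=2r/3$. The risks are infinite for $r<1/2$. They equal the unrestricted bounds for $1/2<r<3/4$, and the restricted bounds for $r>3/4$.*

**Example 8** *Take $k$ disjoint sets of size $d$ and equal exponents $r$, with $q<d/(2r)<q+1$ for an integer $1\le q\le k$. A pair is long exactly when $b-a>q$. The first-order chain is therefore worth only as much as a chain of order $q$. The optimal weights use $S_{k+1-q}$, although the graphically optimal adjustment set is always $S_k$.*

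### 3.3 The cost of discarding covariates

For $\beta$, all covariates outside $S_k$ are uninformative in the sense of Guo, Perković, and Rotnitzky (2023). They may nevertheless be indispensable.

**Proposition 9** *Let $P\in\mathcal P$ have conditional variances bounded away from zero. Suppose that $a\ge1$, that $(a,k+1)$ is short, and that $\Pr(\pi_a\ne\pi_{a+1})>0$. Then the local risks for $\beta$ and $\gamma$ among estimators using only $(S_{a+1},\dots,S_k,T,Y)$ are infinite.*

See Appendix B for the proof. The last hypothesis says exactly that $V_\beta(a+1)<V_\beta(a)$. Hence, in case i) of Theorem 5, a reduction that promises a strict gain either delivers all of it or makes the risk infinite.

The lower bounds also hold pointwise at most laws, in the topological sense.

**Corollary 10** *In case i) of Theorem 5, restrict to binary outcomes with $0<\mu_t<1$, and give the model the topology of the Hölder norms. For any sequence of estimators, $\limsup_n nE_P(\hat\beta-\beta)^2\ge V_\beta(j^*)$ outside a meagre set of laws. The corresponding statement holds for $\gamma$.*

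Proof. For positive integers $m,n_0$, consider the laws with $nE_P(\hat\beta-\beta)^2\le V_\beta(j^*)-1/m$ for all $n\ge n_0$. This set is closed, by Fatou's lemma and continuity of $V_\beta$ in $P$. By Theorem 5 it has empty interior. Take the union over $m$ and $n_0$. ■

This model is an open subset of a complete metric space, so the inequality holds on a dense set.

## 4 Estimators attaining the bounds

Assume case i) of Theorem 5. The estimators regress residuals on the sets one after another, moving towards the treatment. Repeated updates play the part of the higher-order corrections of Robins, Li, Tchetgen, and van der Vaart (2008) and Liu et al. (2017). Undersmoothing on separate subsamples follows Newey and Robins (2018). Put
$$l_*=\lceil(\log n)^{1/2}\rceil,\qquad N=\lfloor\log_2n\rfloor-l_*,\qquad J=\lceil\log n\rceil,\qquad D=J^2.$$

*Pilot estimates.* From $\lfloor n/\log n\rfloor$ units, form histogram estimates on dyadic cells of side $2^{-l_*}$. Do this for $\pi_j$, for $\mu_t$, for the density of $S_j$, and for the joint density of $S_j$ and $T=t$. Let $\hat\tau_j$ be the average of $\hat\mu_1-\hat\mu_0$ over the pilot units in each cell of $S_j$, and set $\hat\pi_0=T$.

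*Approximation spaces.* Let $\mathcal F_\nu$ contain the functions on $[0,1]$ that are polynomials of degree at most $\nu$ on each of $2^{\lfloor\nu/D\rfloor}$ equal intervals. These spaces increase with $\nu$. A function has *level* $l$ in a group of coordinates if it belongs to $\mathcal F_{(l+1)D-1}$ in each of them. Let $H_j$ contain the functions of $S_j$ of level $\lfloor N/d_j\rfloor$.

There is one exception. In the outcome sweeps below, if $W$ is non-empty, choose one smallest set $S_j$ among those visited. Enlarge $H_j$ to the span of the functions of $S_j$ with level $x$ in $W$ and $y$ in $U_j$, where
$$l_*\le x,y\le N+1,\qquad d_Wx+|U_j|y\le N+d_W.\tag{4}$$
This is a sparse tensor product of the kind introduced by Smolyak (1963). In all cases $P_j$ denotes the orthogonal projection onto $H_j$ for Lebesgue measure, and $P_j(\cdot,\cdot)$ its kernel.

*Sweeps.* A sweep for the pair $(a,b)$ has a weight $\omega\in\{0,1\}$ and a response $Y^*$. It starts from $\hat m=0$ and visits $j=b-1,\dots,a+1$ in turn. At each $j$ it makes $J$ updates
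$$\hat m(x)\leftarrow\hat m(x)+\hat g_j(x)^{-1}\,\mathbb P'\big[P_j(x,\mathbf X)\,\omega\{Y^*-\hat m(\mathbf X)\}\big].\tag{5}$$
Here $\hat g_j$ is the pilot estimate of the joint density of $S_j$ and $\omega=1$. Each average $\mathbb P'$ uses $\lfloor n/\log^3n\rfloor$ fresh units. Let $\mathbb P$ average over the $n-o(n)$ units left after all sweeps.

For $t=0,1$, run an *outcome sweep* for $(j^*-1,k+1)$ with $\omega=1\{T=t\}$ and $Y^*=Y$, and put
$$\hat\psi_t=\mathbb P\Big[\hat m+\frac{1\{T=t\}(Y-\hat m)}{t\hat\pi_{j^*}+(1-t)(1-\hat\pi_{j^*})}\Big].$$
For each $(a,b)\in\mathcal L^*$, run a *covariate sweep* with $\omega=1$ and $Y^*=\hat\tau_b$, and put
$$\hat G_{ab}=\mathbb P\big[(\hat\pi_a-\hat\pi_{a+1})(\hat\tau_b-\hat m)\big].$$
Finally,
$$\hat\beta=\hat\psi_1-\hat\psi_0,\qquad\hat\gamma=\Big(\mathbb PY-\hat\psi_0-\sum_{\mathcal L^*}\hat G_{ab}\Big)\Big/\mathbb PT.$$
Both are truncated to $[-2,2]$, and set to zero if undefined.

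**Proposition 11** *With $j=j^*$ and $\mathcal L=\mathcal L^*$,*
$$\sup_{P\in\mathcal P}nE_P\Big\{\hat\beta-\beta-\frac1n\sum_{i=1}^n\varphi_\beta(O_i)\Big\}^2\to0,$$
*and the same holds for $\hat\gamma$ with $\varphi_\gamma$.*

See Appendix A for the proof.

## 5 Discussion

Whether an exclusion restriction improves the estimation of a treatment effect depends on its length, which neither the graph nor the efficiency bound records. Even a correctly selected minimal set can be too small for $\sqrt n$-consistent estimation, while its union with the other minimal set is adequate.

Several cases remain open. We have not treated pairs of length exactly $1/2$, overlaps among three or more sets, or general graphs. The sets are taken as known. The estimators do not need the smoothness exponents themselves, but they do need to know which pairs are long. They are designed to establish attainability, and we make no claim about their behavior in small samples.

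## A Upper bounds

### A.1 Preliminaries

All bounds are uniform over $\mathcal P$. We write $\Lambda_n$ for a power of $\log n$ that may change from line to line, and call a term *negligible* if it is $O(n^{-2})$.

The functions estimated by the pilot are Hölder continuous with exponent $\min(1,r_0,\dots,r_k)$, and there are $n^{o(1)}$ cells. By Bernstein's inequality, all pilot errors are at most $\varepsilon_n=C\exp\{-c(\log n)^{1/2}\}$ in supremum norm, outside an event of probability $O(n^{-2})$. The truncation of the estimators lets us ignore that event. We condition on a pilot sample outside it. Note that $\Lambda_n\varepsilon_n\to0$.

The one-dimensional projections onto the $\mathcal F_\nu$ commute. By the standard bound for Legendre polynomials, the kernel of the $\nu$th is at most $2^{\lfloor\nu/D\rfloor}(\nu+1)^2$ on the diagonal, and its norm on $L^\infty$ is at most $\nu+1$. The index set (4) is closed downwards. Hence $P_j$ is a sum of $O(N^2)$ mutually orthogonal products of differences of tensor powers of these projections. It follows that
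$$\|P_j\|_{\infty\to\infty}\le\Lambda_n,\qquad\int P_j(x,x')^2dx'\le2^N\Lambda_n,\tag{6}$$
and that $P_j$ commutes with projection onto any $\mathcal F_\nu$ in any coordinate. It also commutes with multiplication by $\hat g_j$. Since $D/\log n\to\infty$, we obtain the following rule.

(L) Start from functions belonging to $\mathcal F_{lD}$ in each of a group of coordinates. Apply sums, projections $P_j$, and integrations over other coordinates. Allow also $O(\log n)$ successive multiplications by functions that, in the given coordinates, are polynomials of bounded degree on dyadic cells of side $2^{-l}$. The result has level $l$ in those coordinates.

Division by such a polynomial is also covered, up to a negligible error, if it lies between positive constants. Its reciprocal is then within $n^{-3}$ of a geometric series with $O(\log n)$ terms.

Fix a sweep for $(a,b)$, and write $e_t=\Pr(T=t\mid S_1)$. Define $g,m,v,\hat v$ as follows.

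- In an outcome sweep, $g=fe_t$, $m=\mu_t$, $v=1/e_t$, and $\hat v$ is the reciprocal of the pilot estimate of $\Pr(T=t\mid S_{a+1})$.
- In a covariate sweep, $g=f$, $m=\hat\tau_b$, $v=E(\hat\pi_a\mid\mathbf X)$ and $\hat v=\hat\pi_{a+1}$. Thus $v=e$ if $a=0$.

Let $\langle u,u'\rangle=\int guu'$, let $E_g$ denote conditional expectation under $g$, and let $g_j$ be the marginal of $g$ on $S_j$. In both cases
$$\hat v\in H_{a+1},\qquad\|\hat v-E_g(v\mid S_{a+1})\|_\infty\le C\varepsilon_n.\tag{7}$$

Define
$$A_ju=P_j(gu)/\hat g_j,\qquad R_j=(I-A_j)^J,\qquad R=R_{a+1}\cdots R_{b-1}.$$
The operator $A_j$ maps into $H_j$ and is self-adjoint for $\langle\cdot,\cdot\rangle$. For $u\in H_j$,
$$(I-A_j)u=P_j\{(1-g_j/\hat g_j)u\},\tag{8}$$
so $I-A_j$ has norm at most $\Lambda_n\varepsilon_n$ on $H_j$ in $L^\infty$. The identity
$$(I-A_j)^s=I-\sum_{s'<s}(I-A_j)^{s'}A_j\tag{9}$$
shows that all its powers have norm at most $\Lambda_n$ on $L^\infty$.

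Let $\Pi_j$ be the projection onto $H_j$ for $\langle\cdot,\cdot\rangle$. Since $A_j(I-\Pi_j)=0$, these powers converge to $I-\Pi_j$, and
$$\|R_j-(I-\Pi_j)\|_{\infty\to\infty}\le\Lambda_n(\Lambda_n\varepsilon_n)^J\le n^{-3}.\tag{10}$$

### A.2 The bias of a sweep

**Lemma 12** *If $(a,b)$ and $(0,k+1)$ are long, then $B=\langle v,Rm\rangle$ is $o(n^{-1/2})$.*

Proof. *Step 1: mixed differences.* With the pilot fixed, $B$ is a polynomial in the links $e_t,f_1,\dots,f_{k-1},\mu_t$. For an outcome sweep this uses $gv=f$. It is bounded by a constant when the links range over complex functions in a small fixed uniform neighborhood of their true values. Indeed, (8) then has norm at most $1/2$ on $H_j$ in $L^2$, and (9) applies.

For $l_*\le l_i\le N$, approximate link $i$ by its Taylor polynomials on dyadic cells of side $2^{-l_i}$. The error is at most $C2^{-r_il_i}$. Let $l_i=N+1$ stand for the link itself. Denote the resulting value of $B$ by $B(l)$, where $l=(l_0,\dots,l_k)$. The bounds (8)–(10) remain valid for these approximate links, which need not be normalized.

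By telescoping, $B$ is the sum over $l$ of the mixed backward differences of $B(l)$ in the indices with $l_i>l_*$. Cauchy's estimate bounds each such difference by
$$C\prod_{i:\,l_i>l_*}2^{-r_il_i}\le n^{o(1)}2^{-\sum_i r_il_i}.$$
Consequently, if $B(l)$ is negligible on a set $\mathcal D$ that is closed downwards, then
$$|B|\le n^{o(1)}\Big(n^{-2}+\max_{l\notin\mathcal D}2^{-\sum_i r_il_i}\Big).\tag{11}$$
In Steps 2 and 3, all objects are formed from the approximate links.

*Step 2: one coarse link.* Let $a<j<b$. By (10) and self-adjointness, $B(l)$ differs negligibly from $\langle v',(I-\Pi_j)m'\rangle$, where
$$v'=R_{j-1}\cdots R_{a+1}v,\qquad m'=R_{j+1}\cdots R_{b-1}m.$$
The function $v'$ depends only on $S_1,\dots,S_{j-1}$, unless $j=1$, when it is $1/e_t$ or $e$. The function $m'$ depends only on $S_{j+1},\dots,S_k$, unless $j=k$, when it is $\mu_t$. Because $g$ factorizes along the chain, the inner product equals
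$$\big\langle(I-\Pi_j)E_g(v'\mid S_j),\ (I-\Pi_j)E_g(m'\mid S_j)\big\rangle.\tag{12}$$

Suppose that $W$ is empty. Then $E_g(v'\mid S_j)$ is a ratio whose numerator and denominator depend on $S_j$ only through link $j-1$. If $l_{j-1}\le N/d_j$, both are polynomials of bounded degree on the cells of $H_j$. By (L), the first factor in (12) is negligible. Likewise the second is negligible if $l_j\le N/d_j$. Take $\mathcal D$ to be the union of these conditions over $j$. Outside it, $\sum r_il_i\ge N\lambda(a,b)$, and (11) proves the lemma.

This argument also covers the covariate sweep when $W$ is non-empty. There $(a,b)=(0,2)$, and the additional dependence on $W$ through $\hat\tau_2$ is constant on pilot cells.

*Step 3: outcome sweeps with overlap.* Now $k=2$, $b=3$ and $d_W\ge1$. By (12), $B(l)$ is still negligible if $l_2\le N/d_2$, or if $a=0$ and $l_0\le N/d_1$. Let $S_j$ be the set with the enlarged space. We claim that $B(l)$ is also negligible if
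$$d_W\max\{\min(l_0,l_2),l_1\}+|U_j|l_1\le N.\tag{13}$$

Put $x=1+\max\{\min(l_0,l_2),l_1,\lfloor N/d_j\rfloor\}$. Condition (13) gives $l_1\le N/d_j$, so $(x,l_1)$ satisfies (4). Let $P^\circ$ be the Lebesgue projection onto the functions of $S_j$ with level $x$ in $W$ and $l_1$ in $U_j$. Its range lies in $H_j$. A dagger denotes the Lebesgue adjoint, so that $(I-A_i)^\dagger u=u-gP_i(u/\hat g_i)$.

If $j=2$, write $B(l)=\int\iota\mu_t$ with $\iota=R^\dagger f$. The function $\mu_t$ does not depend on $U_1$. By (L), $\iota$ has level $l_1$ in $U_2$, because $e_t$ does not depend on $U_2$. In $W$, the function $\iota$ has level $x$ if $l_0<x$, and $\mu_t$ has level $x$ if $l_2<x$. Each of the three commuting factors of $P^\circ$ therefore fixes $\iota$ or $\mu_t$. Hence $B(l)=\int fRP^\circ\mu_t$, which is negligible by (10).

If $j=1$, then $a=0$ and $d_1\le d_2$. Put $\iota=R_1^\dagger f$ and $h=R_2\mu_t$. Since $\iota/f$ is a function of $S_1$, we have $B(l)=\int\bar\iota\bar h$, where
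$$\bar\iota=\int\iota\,du_2,\qquad\bar h=\int fh\,du_2\Big/\int f\,du_2.$$
Replace the reciprocal in $\bar h$ by its geometric series. Then $\bar h$ has level $l_1$ in $U_1$. If $l_0<x$, then $\bar\iota$ has level $x$ in $W$. If $l_2<x$, then $\bar h$ does, because $h-\mu_t\in H_2$ has level $x-1$. Up to a negligible error, $B(l)$ thus equals $\int fR_1P^\circ\bar h$, which is negligible by (10). This proves the claim.

Let $\mathcal D$ be the union of the three conditions. Take $l\notin\mathcal D$, put $y_i=l_i/N$, and let $\lambda'$ be the sum (3) for $(a,3)$. If $y_1\ge1/d_j$, then $\sum r_iy_i\ge\lambda'$. Otherwise $y_1=\kappa/d_j$ with $0\le\kappa<1$, and the failure of (13) gives
$$\min(y_0,y_2)>(1-\kappa)/d_W+\kappa/d_j.$$
Therefore
$$\sum_i r_iy_i\ge(1-\kappa)(r_0+r_2)/d_W+\kappa\lambda'.$$
Both $(r_0+r_2)/d_W$ and $\lambda'$ exceed $1/2$, so (11) completes the proof. ■

### A.3 Proof of Proposition 11

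**Lemma 13** *Under the conditions of Lemma 12, the output of the sweep satisfies*
$$E\|\hat m-E_g(m\mid S_{b-1})\|_2^2\to0,\qquad nE\langle v-\hat v,m-\hat m\rangle^2\to0.$$

Proof. Let $\eta_s$ be the increment (5) at step $s$ minus its conditional mean given the past. Then
$$m-\hat m=Rm-\sum_s\Gamma_s\eta_s,\tag{14}$$
where $\Gamma_s$ is the product of the later factors $I-A_j$. Each $\Gamma_s$ is the identity plus an integral operator. Both it and its adjoint $\Gamma_s^*$ for $\langle\cdot,\cdot\rangle$ have norm at most $\Lambda_n$ on $L^\infty$.

Let $\Theta_s$ be the supremum over $x$ of $E\hat m(x)^2$ after step $s$. By (6),
$$\sup_xE\eta_s(x)^2\le\Lambda_n2^{-l_*}(1+\Theta_{s-1}).$$
Apply Minkowski's inequality to (14), stopped at each step. Since $\Lambda_n2^{-l_*}\to0$, induction gives $\Theta_s\le\Lambda_n$. It also shows that the sum in (14) tends to zero in mean square, uniformly in $x$.

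Put $\bar m=E_g(m\mid S_{b-1})$. By the Markov property, $m-\bar m$ is orthogonal to every space visited, so $R$ fixes it. The function $\bar m$ is within $C\varepsilon_n$ of $\mu_t$ or $\tau_{b-1}$, and thus of $H_{b-1}$. By (10), $R\bar m\to0$ in $L^2$. This proves the first assertion.

For the second, $\langle v,Rm\rangle=o(n^{-1/2})$ by Lemma 12, and $\langle\hat v,Rm\rangle$ is negligible by (7) and (10). Each $\Gamma_s\eta_s$ depends only on $S_{a+1},\dots,S_{b-1}$. In its inner product with $v-\hat v$ we may therefore use $u=E_g(v\mid S_{a+1})-\hat v$ instead. Now $\langle u,\Gamma_s\eta_s\rangle$ is a centered subsample average of
$$(A_j\Gamma_s^*u)(\mathbf X)\,\omega\{Y^*-\hat m(\mathbf X)\},$$
with the current $j$ and $\hat m$. By (7), its second moment is at most $\Lambda_n\varepsilon_n^2/n$. Summing over the $O(\log n)$ steps proves the assertion. ■

Proof of Proposition 11. Condition on all units outside the final average. The mean of $\hat\psi_t-E(Y_t)$ is then $-\langle v-\hat v,m-\hat m\rangle$, and that of $\hat G_{ab}$ is $\langle v-\hat v,m-\hat m\rangle$. By Lemma 13, both are $o(n^{-1/2})$ in $L^2$. The functions being averaged converge in mean square to
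$$\mu_t+\frac{1\{T=t\}(Y-\mu_t)}{\Pr(T=t\mid S_{j^*})}\qquad\text{and}\qquad G_{ab}.$$
Replacing them by these limits, and $\mathbb P$ by the full sample average, therefore costs $o(n^{-1/2})$ in $L^2$. This proves the result for $\hat\beta$.

It also shows that $\mathbb PY-\hat\psi_0-\sum\hat G_{ab}-\gamma\mathbb PT$ is the sample average of $p\varphi_\gamma$, with the same error. The result for $\hat\gamma$ follows because $\mathbb PT$ concentrates exponentially around $p$, while $\varphi_\gamma$ and the truncated estimator are bounded. ■

The variances of $\varphi_\beta$ and $\varphi_\gamma$ are continuous in $P$ for the neighborhoods of Definition 2. The upper bounds in Theorem 5 follow.

## B Lower bounds

We use mixtures over rapidly oscillating perturbations, in the tradition of Birgé and Massart (1995) and Robins et al. (2009). Here the mixture has to imitate a prescribed score, with the correct Fisher information to first order.

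### B.1 Directions that a mixture can imitate

Fix $P$ with conditional variances bounded away from zero. Adding a function $q$ to $e$, $f_i$ or $\mu_t$ multiplies the density of $(T,\mathbf X,Y_t)$ by $1+\tilde q$, where respectively
$$\tilde q=\frac{q(T-e)}{e(1-e)},\qquad\tilde q=\frac q{f_i},\qquad\tilde q=\frac{q(Y_t-\mu_t)}{\sigma_t^2}.$$
The last formula defines how we perturb the outcome law, and leaves the other arm unchanged.

A *direction* is $h=(h_0,h_1)$, with $h_t$ a function of $(T,\mathbf X,Y_t)$. A function of $(T,\mathbf X)$ is read as a direction with equal components. A function with the factor $Y_t-\mu_t$ is read as a direction whose other component is zero. Call $h$ *admissible* if it is a finite sum of terms of the following two kinds, where $c$ stands for continuous functions.

- *Ordinary terms.* These are $c(S_1)(T-e)$, $c(S_k)(Y_t-\mu_t)$, and $c(S_i,S_{i+1})$ for $1\le i<k$. The last must have mean zero if $i=1$, and mean zero given $S_i$ if $i>1$.
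- *Products $uu'$ for a short pair $(a,b)$.* Here $u=c(S_1)(T-e)$ if $a=0$, and $u=c(S_a,S_{a+1})$ otherwise. Also $u'=Y_t-\mu_t$ if $b=k+1$. If $b\le k$, then $u'$ is a continuous function of $(S_{b-1},S_b)$ with mean zero given $S_{b-1}$.

Put
$$\dot\beta=E(Y_1h_1)-E(Y_0h_0),\qquad p\dot\gamma=E(TY_1h_1)-E(TY_0h_0)-\gamma E(Th_1).$$

**Lemma 14** *Let $h$ be admissible. Let $O'=O$, or let $O'=(S_{a+1},\dots,S_k,T,Y)$ when the only pair used by $h$ is $(a,k+1)$. If $\dot\beta\ne0$, the local risk for $\beta$ among estimators based on $O'$ is at least*
$$\dot\beta^2\big/E\{E(h_T\mid O')^2\},$$
*which is read as infinite if the denominator vanishes. The same holds for $\gamma$ with $\dot\gamma$.*

Proof. *Step 1: the prior.* Fix $\eta>0$ and $H>0$. Put $K=\lceil n\log n\rceil$ and let $|\theta|\le H/\sqrt n$. Constants $C$ may depend on $P$, $h$ and $\eta$.

For each ordinary term, choose a smooth $q$ such that $\tilde q$ approximates it, and add $\theta q$ to the link concerned. For each product, choose smooth $q_a,\dots,q_{b-1}$ on its links. Take $\tilde q_a$ to approximate $u$, $\tilde q_{b-1}$ to approximate $u'$, and the others to approximate $1$. These approximations do not depend on $n$, and can be made arbitrarily accurate in probability while remaining bounded. Every required zero mean or conditional mean is preserved by subtracting the corresponding integral of $q$.

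Each product receives its own independent complex fields $\xi_i(S_i)$, $a<i<b$. Cut the cube of $S_i$ into $\lceil K^{1/d_i}\rceil^{d_i}$ equal cells. On each cell put a rescaled copy of a fixed smooth real bump. The bump is bounded by one, is odd about the center in every coordinate, vanishes near the boundary, and has modulus one outside a set of small measure. Multiply the bumps by independent coefficients, uniform on the circle of radius $\sqrt2$. Their sum is $\xi_i$. Let $\zeta$ collect all coefficients of all fields.

Let $\epsilon_i=K^{-\lambda_i}/\log n$, where $\lambda_i$ is the term for link $i$ in (3), and put $\Delta=\prod_i\epsilon_i$. Add to the first link, to each middle link $i$, and to the last link, respectively,
$$\epsilon_aq_a\operatorname{Re}\xi_{a+1},\qquad\epsilon_iq_i\operatorname{Re}(\bar\xi_i\xi_{i+1}),\qquad\epsilon_{b-1}q_{b-1}\operatorname{Im}\{\exp(\mathrm i\vartheta)\bar\xi_{b-1}\},\tag{15}$$
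where $\vartheta=\theta/\Delta$. If $(0,3)$ is short because $(r_0+r_2)/d_W<1/2$, use instead a single field on $W$ and only links $0$ and $2$, with $\lambda_i=r_i/d_W$. In either case shortness gives $\sqrt n\Delta\to\infty$, so $\vartheta\to0$ uniformly.

One adjustment keeps the densities normalized. In a first or middle link $f_i$, choose a coordinate on which exactly one of its fields depends, taking it in $S_{i+1}$ if $i\ge2$. This is possible by (C.2). In $q_i$, replace that coordinate by the midpoint of its interval in that field's grid. This changes $q_i$ by $o(1)$. The perturbation remains smooth because the bump vanishes near cell boundaries, and it integrates to zero over that coordinate by oddness. A last link is already normalized by the choice of $q_{b-1}$.

Derivatives of order $s$ of a field in $d$ variables are $O(K^{s/d})$. All perturbations therefore tend to zero in their Hölder norms. For every $\delta$, the resulting laws $P_{\zeta,\theta}$ lie in $\mathcal P_\delta(P)$ when $n$ is large.

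*Step 2: derivatives.* Let $\ell_t$ be the likelihood ratio for $(T,\mathbf X,Y_t)$ with respect to $P$. The ratio for $O'$ is $\ell=E(\ell_T\mid O')$. For a set $I$ of units, put
$$L_I=E_\zeta\prod_{i\in I}\ell(O_i').$$
Temporarily regard $\theta$, the amplitudes and the angles $\vartheta$ as separate variables. Then $L_I$ is a polynomial in $\theta$ and the amplitudes. The absolute values of its coefficients sum to at most $C^{|I|}$, and the same holds for its first derivatives.

If any amplitude of a given product is zero, $L_I$ does not depend on that product's angle. This is immediate for the last amplitude. For any other, multiply all of that product's fields beyond the missing link by $\exp(\mathrm i\vartheta)$. Their joint law is unchanged, and $\vartheta$ disappears from (15). Hence every monomial of $\partial L_I/\partial\vartheta$ is divisible by that product's $\Delta$. Restoring $\vartheta=\theta/\Delta$ and using $\ell\ge1/2$, we obtain
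$$|d\log L_I/d\theta|\le C^{|I|}.\tag{16}$$

The same divisibility holds for $E_\zeta\ell_t$. Up to $o(1)$, its derivative in $\theta$ therefore comes from the ordinary terms and from the monomials $\Delta$ themselves. A field at a fixed point satisfies, for complex constants $z,z'$,
$$E_\zeta\{\operatorname{Re}(z\xi)\operatorname{Re}(\bar\xi z')\}=\tfrac12E_\zeta|\xi|^2\operatorname{Re}(zz').$$
Applied along (15), this shows that the coefficient of $\Delta$, in each arm concerned, is
$$\sin\vartheta\,\prod_{\text{links}}\tilde q_i\prod_{\text{fields}}\tfrac12E_\zeta|\xi_i|^2.$$
The last product lies in $[0,1]$ and equals one outside a set of small measure. We can thus choose the approximations and bumps so that
$$\limsup_n\sup_\theta\big\|dE_\zeta\ell_t/d\theta-h_t\big\|_{L^2(P)}\le\eta,\qquad t=0,1.\tag{17}$$

*Step 3: information.* Join two units if they share a cell of some field, and call the connected components clusters. Different clusters involve different coefficients. The mixture likelihood ratio of the sample is therefore the product of $L_I$ over clusters. Its score is
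$$\sum_{i=1}^ns(O_i')+\Phi,\qquad s=d\log E_\zeta\ell/d\theta.$$
By (16), $s$ is bounded, and $\Phi$ is a sum over clusters with $|I|\ge2$ of terms bounded by $C^{|I|}$.

Insert a unit, at any fixed location, among $n-1$ independent units with bounded covariate densities. If its cluster then has size $m$, the change in $\Phi$ is at most $C^m1\{m\ge2\}$. Counting spanning trees bounds the probability of size $m\ge2$ by
$$\binom{n-1}{m-1}m^{m-2}(C/K)^{m-1}\le(C'n/K)^{m-1}.$$
The mean squared change in $\Phi$ is consequently $O(n/K)$.

We now use the Efron–Stein inequality (Steele, 1986). It bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling each variable. Given $\zeta$, the units are independent, so $\operatorname{var}(\Phi\mid\zeta)=O(n^2/K)$.

Changing one coefficient alters the law of a unit by $O(1/K)$ in total variation. The expected effect of inserting a unit on the whole score is bounded, uniformly in its location. Changing the laws of the units one at a time then shows that the conditional mean of the score given $\zeta$ moves by $O(n/K)$. There are $O(K)$ coefficients, so this conditional mean has variance $O(n^2/K)$.

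Since $n^2/K=o(n)$ and $\ell\to1$ uniformly, the Fisher information of the mixture satisfies, uniformly in $\theta$,
$$\mathcal I(\theta)\le n\{E_P(s^2)+o(1)\}\le n\big[\{\|E(h_T\mid O')\|_2+2\eta\}^2+o(1)\big].\tag{18}$$

*Step 4: the estimands.* Changing one coefficient moves each of $E(Y_t)$, $E(TY_t)$ and $E(T)$ by $O(1/K)$. Their variances over $\zeta$ are thus $O(1/K)=o(1/n)$. Let $\bar\beta(\theta)$ and $\bar\gamma(\theta)$ be the estimands computed from the means over $\zeta$ of these quantities. They differ from the estimands under $P_{\zeta,\theta}$ by $o(n^{-1/2})$ in $L^2$. By (17), their derivatives are within $C_0\eta+o(1)$ of $\dot\beta$ and $\dot\gamma$, where $C_0$ depends only on $p$.

Give $\theta$ a prior density $\rho$, obtained by rescaling a fixed smooth density to $[-H/\sqrt n,H/\sqrt n]$. Take it to vanish at the endpoints and to have $\int\rho'^2/\rho=C_1n/H^2<\infty$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
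$$E\{\hat\beta-\bar\beta(\theta)\}^2\ge\frac{(\int\bar\beta'\rho)^2}{\int\mathcal I\rho+\int\rho'^2/\rho}.$$
The maximal risk over $\mathcal P_\delta(P)$ is at least the Bayes risk. Use (18), let $n\to\infty$, and then let $H\to\infty$ and $\eta\to0$. The argument for $\gamma$ is identical. ■

### B.2 Proof of Theorem 5 and Proposition 9

Proof of the lower bounds in Theorem 5. In case i), write $j=j^*$. Either $j=k$ or $(j,k+1)$ is short. In both situations $c(S_j)(Y_t-\mu_t)$ is admissible for continuous $c$.

For $\beta$, take
$$h_1=\tau-\beta+\frac{Y_1-\mu_1}{\pi_j},\qquad h_0=\tau-\beta-\frac{Y_0-\mu_0}{1-\pi_j}.$$
This direction is admissible, because $\tau-\beta=(\tau_2-\beta)+\sum_{i=2}^{k-1}(\tau_{i+1}-\tau_i)$ is a sum of ordinary terms. We have $h_T=\varphi_\beta$ and $\dot\beta=V_\beta(j)$, so Lemma 14 gives the bound.

For $\gamma$, put $s_0=T(\tau-\gamma)-\sum_{\mathcal L^*}G_{ab}$. By (2), this is a sum of ordinary terms and of the products $G_{ab}$ for short pairs. To see this, split the first term of (2) as $(T-e)(\tau_1-\gamma)+e(\tau_1-\gamma)$. Take
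$$ph_1=s_0+Y_1-\mu_1,\qquad ph_0=s_0-\frac{\pi_j(Y_0-\mu_0)}{1-\pi_j}.$$
Then $h_T=\varphi_\gamma$. Orthogonality in (2) gives $E\{T(\tau-\gamma)s_0\}=E(s_0^2)$, and hence $\dot\gamma=V_\gamma(j,\mathcal L^*)$. Lemma 14 again applies.

In case ii), take $h_1=0$ and
$$h_0=(Y_0-\mu_0)+\frac{T-e}{e}(Y_0-\mu_0)=\frac Te(Y_0-\mu_0).$$
This is admissible and $h_T=0$, whereas $\dot\beta=p\dot\gamma=-E(\sigma_0^2)\ne0$. ■

Proof of Proposition 9. Put $w=(1-\pi_a)^{-1}-(1-\pi_{a+1})^{-1}$, and take the admissible direction $h_1=0$, $h_0=w(Y_0-\mu_0)$. By (C.1),
$$E\{(1-T)w\mid S_{a+1},\dots,S_k,Y_0\}=0.$$
Thus $E(h_T\mid O')=0$ for the reduced observation, and $\dot\beta=p\dot\gamma=-E(w\sigma_0^2)$. Since $\pi_{a+1}=E(\pi_a\mid S_{a+1},\dots,S_k)$ and $\Pr(\pi_a\ne\pi_{a+1})>0$, strict convexity of $x\mapsto(1-x)^{-1}$ gives $E(w\sigma_0^2)>0$. Lemma 14 completes the proof. ■
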